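\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{mydef}{Definition}
\newtheorem{mypro}{Proposition}
\newtheorem{myass}{Assumption}
\newtheorem{myrem}{Remark}
\newtheorem{mylem}{Lemma}
\newtheorem{mythr}{Theorem}
\newcommand{\eb}{\bar{\varepsilon}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{\LARGE A Short Proof of Local Practical Exponential Stability for Robust Data-Driven MPC with Terminal Ingredients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Yang, Bai, Wang, and Shi for one-step data-driven model predictive control (MPC) with terminal ingredients. The theorem concerns a controllable and observable linear plant, persistently exciting data, and a horizon at least as long as the initialization window plus the system order. It asserts local practical exponential stability when the output noise is sufficiently small. The original proof uses two auxiliary optimization problems and a sensitivity theorem for their minimizers. We replace these by one linear correction, which turns the shifted prediction into an exact trajectory of the plant. The only result quoted in the proof is Willems et al.'s fundamental lemma. The constraint qualification of the original theorem becomes unnecessary, and the two regularization exponents may be chosen independently in $(0,2)$.
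\end{abstract}

\section{Introduction}
Model predictive control (MPC) with a terminal cost and a terminal set has a simple stability proof when the model is exact. One shifts the optimal trajectory by a step, appends the terminal controller, and finds that the optimal cost falls by at least the stage cost \cite{rawlings}.

Data-driven MPC replaces the model by a Hankel matrix of recorded inputs and outputs. For linear time-invariant (LTI) systems and exact data, the fundamental lemma \cite{willems} shows that nothing is lost. With noisy outputs, however, the prediction equation is relaxed by a slack variable. The optimal prediction is then no longer a trajectory of the plant, and the shift argument does not apply as it stands.

Predictive controllers of this kind go back to Yang and Li \cite{yangli} and Coulson et al.\ \cite{coulson}. Berberich et al.\ \cite{berberich} proved practical exponential stability of a multi-step scheme with a terminal equality constraint, and noted that a one-step implementation retains local guarantees. Terminal costs and sets were introduced for exact data in \cite{design}, whose Remark~11 conjectures practical stability under noise. Bongard et al.\ \cite{bongard} analyzed a one-step scheme with a long horizon and no terminal ingredients. A different approach \cite{tracking,inherent} shows that the noisy minimizer is close to a nominal one and then uses the inherent robustness of nominal MPC. In \cite{inherent}, this requires the linear independence constraint qualification (LICQ) and the condition $\beta_\alpha+\beta_\sigma<2$ on the regularization exponents. Recent results for other schemes cover tube-based control \cite{tube} and output regulation \cite{regulation}.

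Yang, Bai, Wang, and Shi \cite[Theorem~2]{source} established local practical exponential stability for the one-step scheme with terminal ingredients and noisy data, under the same two conditions. To our knowledge, theirs is the only earlier proof of this theorem. Their candidate solution keeps the predicted outputs, so its slack must absorb the previous prediction error. The weight of the slack diverges as the noise vanishes, and the immediate estimate of this error is too weak to give a cost decrease. To improve it, they compare the minimizers of three optimization problems, using strong convexity, LICQ, and a general perturbation theorem.

We instead remove the prediction error before it reaches the slack. By controllability, a small mismatch at the two ends of a trajectory can be cancelled by adding a small trajectory. The error is then paid for in the stage cost, whose weights do not depend on the noise. The contributions are as follows.
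\begin{enumerate}
\item We prove every conclusion of \cite[Theorem~2]{source}, for the same controller and Lyapunov function, by this corrected shift argument (Proposition~\ref{pro:decrease} and Theorem~\ref{thm:main}). No result of \cite{source} is used.
\item The theorem remains local and still requires small noise, but it needs no LICQ and allows all $\beta_\alpha,\beta_\sigma\in(0,2)$.
\item When the terminal design of \cite{source} is feasible, the constants do not depend on the terminal ingredients (Proposition~\ref{pro:sdp} and Theorem~\ref{thm:main}). This is useful because those ingredients are themselves computed from the noisy data.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the scheme and the results and compares the argument with earlier ones. Section~\ref{sec:conclusion} concludes. The Appendix contains the stability proof.

\textit{Notations}: We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\|x\|_P^2=x^\top Px$, and $(a,b)$ for the vector that stacks $a$ on $b$. The integers from $a$ to $b$ form $\mathbb I_{[a,b]}$, and $x_{[a,b]}=(x_a,\ldots,x_b)$. For $\{x_k\}_{k=0}^{N-1}$, the Hankel matrix $H_M(x)$ has columns $x_{[j,j+M-1]}$, $j\in\mathbb I_{[0,N-M]}$. The pseudoinverse is $(\cdot)^\dagger$. The smallest and largest of the eigenvalues of $Q$ and $R$ are $\lambda_{\min}(Q,R)$ and $\lambda_{\max}(Q,R)$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

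\section{Preliminaries}\label{sec:prelim}
\subsection{System Description}
The plant is the unknown LTI system
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $y_k\in\mathbb R^{n_y}$, $(A,B)$ controllable, and $(A,C)$ observable. An input-output sequence with samples $w_k=(u_k,y_k)$ is identified with the vector $w=(u,y)$. We call it a \emph{trajectory} only if it satisfies \eqref{eq:plant} exactly for some state sequence.

Inputs are known, while outputs are measured as $\tilde y_k=y_k+\varepsilon_k$. One trajectory $(u^d,y^d)$ of length $N$ has been recorded offline, with measured outputs $\tilde y^d_k=y^d_k+\varepsilon^d_k$. The noise is \emph{admissible} if $\|\varepsilon_k\|\le\eb_{on}$ and $\|\varepsilon^d_k\|\le\eb_{off}$ for all $k$. We set $\eb=\max\{\eb_{on},\eb_{off}\}$.

\subsection{Willems et al.'s Fundamental Lemma}
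\begin{mydef}
The input $u^d$ is persistently exciting of order $M$ if the rows of $H_M(u^d)$ are linearly independent.
\end{mydef}

\begin{mylem}[\cite{willems}]\label{lem:willems}
If $u^d$ is persistently exciting of order $M+n_x$, then the image of $\left[\begin{smallmatrix}H_M(u^d)\\H_M(y^d)\end{smallmatrix}\right]$ is the space of all trajectories of \eqref{eq:plant} of length $M$.
\end{mylem}

\subsection{Extended System Representation}
Let $l\ge1$ be at least the observability index of $(A,C)$. For any input-output sequence $w=(u,y)$, let
\[
\pi_kw\triangleq(u_{[k-l,k-1]},y_{[k-l,k-1]})\in\mathbb R^{n_\xi},\quad n_\xi=l(n_u+n_y),
\]
be the window of the $l$ samples before time $k$. The \emph{extended state} $\xi_k$ is this window for the actual plant trajectory, and $\tilde\xi_k$ is its measured version. Thus $\xi_k$ belongs to the subspace $\B_l\subseteq\mathbb R^{n_\xi}$ of trajectories of length $l$.

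By observability, $\dim\B_l=ln_u+n_x$, and $x_k=\Gamma\xi_k$ for a fixed matrix $\Gamma$. Hence the windows of every trajectory obey a linear recursion
\begin{equation}\label{eq:ext}
\xi_{k+1}=\tilde A\xi_k+\tilde Bu_k,\qquad y_k=\tilde C\xi_k+\tilde Du_k,
\end{equation}
which drops the oldest sample and appends $(u_k,y_k)$. Any matrices with this property may be used below.

We also fix any $W(\xi)=\xi^\top P_W\xi$ with $P_W\succ0$, and any $c_W>0$, such that along trajectories
\begin{equation}\label{eq:ioss}
W(\xi_{k+1})-W(\xi_k)\le-\tfrac12\|\xi_k\|^2+c_W\|(u_k,y_k)\|^2 .
\end{equation}
Such a $W$ is an input-output-to-state stability Lyapunov function \cite{cai}. One exists, since the standard weighted sum $W(\xi_k)=\frac12\sum_{j=1}^{l}(l+1-j)\|(u_{k-j},y_{k-j})\|^2$ gives equality in \eqref{eq:ioss} with $c_W=l/2$.

\subsection{Problem Formulation}
The input must stay in a closed set $\mathbb U$ with $0\in\mathrm{int}(\mathbb U)$. As in the analysis of \cite{source}, the target is the origin. Remark~\ref{rem:setpoint} treats other equilibria.

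\begin{mydef}\label{def:pes}
The origin is practically exponentially stable, for a given set of initial conditions, if there are $c>0$, $\theta\in(0,1)$, and $d\in\mathcal K_\infty$ such that
\[
\|\xi_t\|\le c\,\theta^t\|\xi_0\|+d(\eb),\qquad t\ge0,
\]
for all these initial conditions and all admissible noise.
\end{mydef}

The task is to establish this property near the origin, for small $\eb$, under the controller of \cite{source}.

\section{Main Results}\label{sec:main}
Section~\ref{sec:scheme} recalls the controller, and Section~\ref{sec:design} checks that our assumptions follow from those of \cite{source}. Section~\ref{sec:exact} bounds the optimal cost by the cost of an exact trajectory. This bound is applied twice, in Sections~\ref{sec:bounds} and~\ref{sec:recursive}. Stability follows in Section~\ref{sec:stability}, and Section~\ref{sec:discussion} discusses related proofs.

\subsection{Robust Data-Driven MPC with Terminal Ingredients}\label{sec:scheme}
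Let $Q,R,P\succ0$ and $\lambda_\alpha,\lambda_\sigma>0$. Throughout,
\begin{equation}\label{eq:exponents}
0<\beta_\alpha<2,\qquad 0<\beta_\sigma<2 .
\end{equation}
The stage cost is $f(u,y)=\|u\|_R^2+\|y\|_Q^2$. For a sequence $w$ indexed by $\mathbb I_{[-l,L-1]}$, put
\[
F(w)\triangleq\sum_{k=0}^{L-1}f(w_k)+\|\pi_Lw\|_P^2 .
\]
With $\bar w=(\bar u,\bar y)$, the problem \cite[Eq.~(9)]{source} at time $t$ is
\begin{subequations}\label{eq:mpc}
\begin{align}
J_t=\min_{\bar w,\alpha,\sigma}\ &F(\bar w)+\lambda_\alpha\eb^{\beta_\alpha}\|\alpha\|^2+\frac{\lambda_\sigma}{\eb^{\beta_\sigma}}\|\sigma\|^2\label{eq:cost}\\
\mathrm{s.t.}\ \ &\begin{bmatrix}\bar u\\ \bar y+\sigma\end{bmatrix}=\begin{bmatrix}H_{L+l}(u^d)\\H_{L+l}(\tilde y^d)\end{bmatrix}\alpha,\label{eq:data}\\
&\pi_0\bar w=\tilde\xi_t,\qquad \pi_L\bar w\in\Sigma_f,\label{eq:ends}\\
&\bar u_k\in\mathbb U,\quad k\in\mathbb I_{[0,L-1]}.\label{eq:input}
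\end{align}
\end{subequations}
We set $J_t=\infty$ if it is infeasible. The \emph{one-step implementation} takes any minimizer, applies $u_t=\bar u_0$, and repeats at time $t+1$.

\begin{myass}\label{ass:pe}
The recorded input $u^d$ is persistently exciting of order $L+l+n_x$.
\end{myass}

\begin{myass}\label{ass:horizon}
$L\ge l+n_x$.
\end{myass}

\begin{myass}\label{ass:terminal}
The set $\Sigma_f$ is closed and contains $0$. There is a matrix $K$ such that, for all $\zeta\in\Sigma_f$, the successor $\zeta^+=(\tilde A+\tilde BK)\zeta$ lies in $\Sigma_f$ and
\begin{equation}\label{eq:terminal}
f\big(K\zeta,(\tilde C+\tilde DK)\zeta\big)+\|\zeta^+\|_P^2\le\|\zeta\|_P^2 .
\end{equation}
\end{myass}

\begin{myass}\label{ass:shape}
At least one of the following holds:
\begin{enumerate}
\item[(a)] $\Sigma_f=\{\zeta:\|\zeta\|_P^2\le r\}$ for some $r\ge0$;
\item[(b)] $ln_y=n_x$, that is, $\B_l=\mathbb R^{n_\xi}$.
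\end{enumerate}
\end{myass}

The feasible set of \eqref{eq:mpc} is closed and the cost is coercive on it, so a minimizer exists whenever $J_t<\infty$.

\subsection{Terminal Sets Designed from Data}\label{sec:design}
Assumptions~\ref{ass:pe}--\ref{ass:terminal} and \eqref{eq:exponents} are contained in the hypotheses of \cite[Theorem~2]{source}. That theorem also assumes LICQ, which we drop, and feasibility of a semidefinite program (SDP) that supplies $P$, $K$, and $\Sigma_f$. The resulting set has the form (a) by definition \cite[Eq.~(18)]{source}. Assumption~\ref{ass:shape} therefore adds no restriction.

In fact, the SDP forces (b) as well. We use this only to make the constants independent of the design, and the stability proof can be read without it. The SDP requires $X\succ0$ and $\lambda_i\ge0$ satisfying
\begin{equation}\label{eq:lmi}
\begin{bmatrix}\sum_{i=l}^{N-1}\lambda_i\big(\Theta-\tilde\xi^d_i(\tilde\xi^d_i)^\top\big)&X\\X&-X\end{bmatrix}\preceq0,
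\end{equation}
where $\tilde\xi_i^d=\pi_i(u^d,\tilde y^d)$ and $\Theta=\mathrm{blkdiag}(0,(l+1)\eb_{off}^2I_{ln_y})$. Indeed, split the matrix in \cite[Eq.~(17a)]{source} into blocks of sizes $n_\xi,n_\xi,n_u,n_\xi,n_y+n_u$. Its second and fourth block rows and columns form \eqref{eq:lmi}.

\begin{mypro}\label{pro:sdp}
If the offline noise is admissible and \eqref{eq:lmi} holds with $X\succ0$ and all $\lambda_i\ge0$, then $ln_y=n_x$.
\end{mypro}
\textit{Proof}: Let $q=(q^u,q^y)$ be orthogonal to $\B_l$. Then $q^\top\tilde\xi_i^d=(q^y)^\top\varepsilon^d_{[i-l,i-1]}$, so $(q^\top\tilde\xi_i^d)^2\le q^\top\Theta q$. Evaluating \eqref{eq:lmi} at $(q,q)$ gives $q^\top Xq\le0$. Hence $q=0$, and $\B_l=\mathbb R^{n_\xi}$. \hfill$\square$

The corresponding restriction for exact data appears in \cite[Section~3.3]{design}.

\subsection{Exact Trajectories as Candidate Solutions}\label{sec:exact}
Let $\B$ be the space of trajectories indexed by $\mathbb I_{[-l,L-1]}$. The proof uses three linear maps.

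\emph{The Hankel matrix.} Let $H$ be the matrix in \eqref{eq:data} with $y^d$ in place of $\tilde y^d$, and let $E=H_{L+l}(\varepsilon^d)$. By Lemma~\ref{lem:willems}, the image of $H$ is $\B$. Also $\|E\|\le\sqrt{(L+l)N}\,\eb$, and \eqref{eq:data} reads
\begin{equation}\label{eq:split}
\bar w=H\alpha+(0,\,E\alpha-\sigma).
\end{equation}

\emph{The steering map.} Any $\zeta,\zeta'\in\B_l$ are the first and last windows of some trajectory in $\B$. This is because the $L-l\ge n_x$ inputs between the two windows can steer the final state of $\zeta$ to the initial state of $\zeta'$. Choosing such trajectories on a basis gives a linear map $S:\B_l\times\B_l\to\B$ with
\begin{equation}\label{eq:steer}
\pi_0S(\zeta,\zeta')=\zeta,\qquad\pi_LS(\zeta,\zeta')=\zeta' .
\end{equation}

\emph{The projection.} Let $\Pi$ be the projection onto $\B_l$ that is orthogonal in the inner product defined by $P$. Then
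\begin{equation}\label{eq:proj}
\|\Pi\zeta\|_P\le\|\zeta\|_P,\qquad\Pi\Sigma_f\subseteq\Sigma_f .
\end{equation}
In case (a) the inclusion follows from the inequality, and $\|\Pi\|^2\le\lambda_{\max}(P)/\lambda_{\min}(P)$. In case (b), $\Pi=I$.

We now fix the constants. Choose $b>0$ so that $\|u\|_R^2\le b$ implies $u\in\mathbb U$. Then choose $\gamma>0$ and $\delta>0$ with
\begin{equation}\label{eq:constants}
\begin{gathered}
\gamma c_W\le\lambda_{\min}(Q,R),\qquad\lambda_{\max}(Q,R)\|S\|^2\delta^2\le b,\\
\bar V\triangleq\gamma\lambda_{\min}(P_W)\delta^2<b .
\end{gathered}
\end{equation}
From here on, the noise is admissible and $0<\eb\le1$. Put
\begin{equation}\label{eq:eta}
\eta\triangleq\eb^{\kappa},\quad\kappa\triangleq\min\big\{\beta_\alpha,\,1-\tfrac{\beta_\alpha}{2},\,\tfrac{\beta_\sigma}{2},\,2-\beta_\sigma\big\}\in(0,1),
\end{equation}
and, as in \cite{source}, $c_{V,2}(\eb)\triangleq2l\lambda_\sigma\eb^{2-\beta_\sigma}$.

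The symbol $O(\eta)$ denotes a scalar or vector of norm at most a constant times $\eta$. In particular, $\eb$ and $c_{V,2}(\eb)$ are $O(\eta)$. Constants may depend on the plant, the noise-free data, and the fixed parameters above. They never depend on $t$, $\eb$, the noise, or the initial condition, and they depend on $(P,K,\Sigma_f)$ only through an upper bound on $\|\Pi\|$.

\begin{mylem}\label{lem:exact}
Let Assumptions~\ref{ass:pe}--\ref{ass:shape} hold. If $z\in\B$ satisfies $\pi_0z=\xi_t$, $\pi_Lz\in\Sigma_f$, and $F(z)\le b$, then \eqref{eq:mpc} is feasible at time $t$ and
\begin{equation}\label{eq:exact}
J_t\le F(z)+O(\eta)\|z\|^2+c_{V,2}(\eb).
\end{equation}
\end{mylem}
\textit{Proof}: See Appendix~\ref{app:exact}.

Thus both regularization terms are negligible for an exact trajectory that starts from the true extended state.

\subsection{Lower and Upper Bounds on the Lyapunov Function}\label{sec:bounds}
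We keep the Lyapunov function of \cite{source},
\[
V_t\triangleq J_t+\gamma W(\xi_t).
\]
Since $J_t\ge0$, we always have
\begin{equation}\label{eq:lower}
\gamma\lambda_{\min}(P_W)\|\xi_t\|^2\le V_t .
\end{equation}
In particular, $V_t\le\bar V$ implies $\|\xi_t\|\le\delta$.

\begin{mylem}\label{lem:upper}
Let Assumptions~\ref{ass:pe}--\ref{ass:shape} hold. There is a constant $c_{V,1}\ge\gamma$ such that $\|\xi_t\|\le\delta$ implies
\begin{equation}\label{eq:upper}
V_t\le c_{V,1}\|\xi_t\|^2+c_{V,2}(\eb).
\end{equation}
\end{mylem}
\textit{Proof}: See Appendix~\ref{app:upper}.

\subsection{Recursive Feasibility and Cost Decrease}\label{sec:recursive}
The central step shows that the nominal cost decrease survives up to $O(\eta)$.

\begin{mypro}\label{pro:decrease}
Let Assumptions~\ref{ass:pe}--\ref{ass:shape} hold. There is a constant $\eb_0\in(0,1]$ such that, if $\eb\le\eb_0$ and $V_t\le\bar V$, then \eqref{eq:mpc} is feasible at time $t+1$ under the one-step implementation, and
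\begin{equation}\label{eq:decrease}
J_{t+1}\le J_t-f(u_t,y_t)+O(\eta).
\end{equation}
\end{mypro}
\textit{Proof}: See Appendix~\ref{app:decrease}.

The stage cost in \eqref{eq:decrease} involves the true output $y_t$, so it can be combined directly with \eqref{eq:ioss}.

\subsection{Practical Exponential Stability}\label{sec:stability}
\begin{mythr}\label{thm:main}
Let Assumptions~\ref{ass:pe}--\ref{ass:shape} hold, let $\beta_\alpha,\beta_\sigma\in(0,2)$, and take $\gamma,\delta,\bar V,\kappa$ from \eqref{eq:constants} and \eqref{eq:eta}. There are constants $\eb_{\max}>0$, $\rho\in(0,1)$, and $c_\beta>0$ such that the $\mathcal K_\infty$ function $\beta(s)=c_\beta s^\kappa$ satisfies
\begin{equation}\label{eq:threshold}
c_{V,2}(\eb_{\max})\le\beta(\eb_{\max})<\bar V
\end{equation}
and the following holds. For every $\eb\in(0,\eb_{\max}]$, all admissible noise, and every initial condition with $V_0\le\bar V$:
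\begin{enumerate}
\item the one-step implementation of \eqref{eq:mpc} is feasible at all $t\ge0$, and $u_t\in\mathbb U$;
\item $V_t\le\bar V$ for all $t\ge0$;
\item for all $t\ge0$,
\begin{equation}\label{eq:final}
\gamma\lambda_{\min}(P_W)\|\xi_t\|^2\le V_t\le c_{V,1}\rho^t\|\xi_0\|^2+\beta(\eb).
\end{equation}
\end{enumerate}
Hence the origin is practically exponentially stable for these initial conditions, and $x_t$ converges to a ball around the origin of radius at most a constant times $\eb^{\kappa/2}$.

In case (a) of Assumption~\ref{ass:shape}, the constants depend on $(P,K,\Sigma_f)$ only through an upper bound on the condition number of $P$. In case (b), they do not depend on $(P,K,\Sigma_f)$.
\end{mythr}
\textit{Proof}: See Appendix~\ref{app:main}.

By Section~\ref{sec:design}, Theorem~\ref{thm:main} contains \cite[Theorem~2]{source}, including the terminal equality case $r=0$. By \eqref{eq:upper} and \eqref{eq:threshold}, the condition $V_0\le\bar V$ holds on a neighborhood of the origin in $\B_l$ that does not depend on the noise. When the SDP is feasible, Proposition~\ref{pro:sdp} places us in case (b). A single threshold $\eb_{\max}$ then serves all terminal ingredients that satisfy Assumption~\ref{ass:terminal}, however they vary with the offline noise.

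\begin{myrem}\label{rem:setpoint}
Consider an equilibrium $(u^s,y^s)$ with $u^s\in\mathrm{int}(\mathbb U)$, and let $w^s\in\B$ be its constant trajectory. In deviation variables, the only change to \eqref{eq:mpc} is that $H\alpha$ becomes $H\alpha-w^s$ in \eqref{eq:split}. Accordingly, take $\alpha=H^\dagger(z+w^s)$ in Appendix~\ref{app:exact} and $z=H\alpha-w^s$ in Appendix~\ref{app:decrease}. This adds $O(\eta)$ to the offsets in \eqref{eq:exact} and \eqref{eq:upper}. The remaining steps use only that these offsets are $O(\eta)$, so Theorem~\ref{thm:main} holds for the deviation variables.
\end{myrem}

\subsection{Discussion and Comparison with Existing Proofs}\label{sec:discussion}
A bounded optimal cost gives $\|\sigma\|^2\le c\,\eb^{\beta_\sigma}$ for the optimal slack. The candidate of \cite{source} can inherit a slack of this size, and after multiplication by $\lambda_\sigma\eb^{-\beta_\sigma}$ the bound does not tend to zero. The continuity result \cite[Proposition~1]{source} supplies the missing small factor, and it is the step that requires LICQ. The slack of our candidate is at most a constant times $\eb$, whatever the previous slack was. We therefore need neither that result nor its two auxiliary problems. The separate prediction error estimate \cite[Lemma~5]{source} also drops out, because the corrected trajectory contains the true sample $(u_t,y_t)$. The exponents $\beta_\alpha$ and $\beta_\sigma$ never enter the same error term, so the choice $\beta_\alpha=\beta_\sigma=1$ made in \cite{bongard} is now covered.

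Most of the individual tools are known. The construction in Lemma~\ref{lem:exact} and the bound in Lemma~\ref{lem:upper} follow \cite[Lemma~1]{berberich}, and versions of them appear in \cite{bongard,source}. Bongard et al.\ use an exact trajectory as the shifted candidate, but have no terminal constraint to restore. Deadbeat corrections restore a terminal equality constraint in \cite{berberich,inherent}, and \cite[Remark~4]{berberich} discusses the local one-step case. Adding $W$ to the optimal cost follows \cite{grimm,berberich,design}. What we add is to steer the candidate onto the exact successor of the projected terminal window. The terminal constraint and inequality \eqref{eq:terminal} then hold without any error term, for $r=0$ and $r>0$ alike.

Like \cite[Theorem~2]{source}, our result is local. The inequality $\bar V<b$ keeps the predicted inputs in the interior of $\mathbb U$, which leaves room for the correction. We make no claim for arbitrary sublevel sets, which \cite{inherent} and \cite{bongard} treat for multi-step and long-horizon schemes, respectively.

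\section{Conclusion}\label{sec:conclusion}
For small output noise, local practical exponential stability of the controller of \cite{source} follows from the classical shift argument and one steering correction. The proof needs no sensitivity analysis or constraint qualification, and it applies to all regularization exponents in $(0,2)$. The controller is unchanged, so we refer to \cite{source} for simulations.

\appendix
\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}
Let $e$ be the output sequence $\varepsilon_{[t-l,t-1]}$ followed by $L$ zero samples, and set
\[
\bar w=z+(0,e),\qquad\alpha=H^\dagger z,\qquad\sigma=E\alpha-e .
\]
Since $z$ lies in the image of $H$, we have $H\alpha=z$, so \eqref{eq:split} holds. Also $\pi_0\bar w=\tilde\xi_t$. The samples of $\bar w$ and $z$ agree for $k\ge0$, so $\pi_L\bar w=\pi_Lz\in\Sigma_f$ and $F(\bar w)=F(z)\le b$. The last bound gives \eqref{eq:input}, by the choice of $b$. The candidate is thus feasible, and its regularization terms sum to at most
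\[
\big(\lambda_\alpha\eb^{\beta_\alpha}+2\lambda_\sigma\eb^{-\beta_\sigma}\|E\|^2\big)\|H^\dagger\|^2\|z\|^2+2l\lambda_\sigma\eb^{2-\beta_\sigma}.
\]
The bracket is $O(\eta)$ by \eqref{eq:eta}, and the last term is $c_{V,2}(\eb)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
Take $z=S(\xi_t,0)$. Then $\pi_0z=\xi_t$, $\pi_Lz=0\in\Sigma_f$, and $\|z\|\le\|S\|\|\xi_t\|$. By \eqref{eq:constants},
\[
F(z)\le\lambda_{\max}(Q,R)\|S\|^2\|\xi_t\|^2\le b .
\]
Apply Lemma~\ref{lem:exact}, use $\eta\le1$, and add $\gamma W(\xi_t)\le\gamma\lambda_{\max}(P_W)\|\xi_t\|^2$. This gives \eqref{eq:upper}, and we may enlarge $c_{V,1}$ so that $c_{V,1}\ge\gamma$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pro:decrease}}\label{app:decrease}
Let $(\bar w,\alpha,\sigma)$ be the minimizer used at time $t$.

\emph{Step 1: a nearby trajectory.} Each term of \eqref{eq:cost} is at most $\bar V$. Hence $\bar w_0,\ldots,\bar w_{L-1}$ are bounded by a constant, and
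\[
\|\sigma\|\le c\,\eb^{\beta_\sigma/2},\qquad\|E\alpha\|\le c\,\eb^{1-\beta_\alpha/2}
\]
for a constant $c$. By \eqref{eq:split}, the trajectory $z=H\alpha\in\B$ has the same inputs as $\bar w$, and $\bar w-z=O(\eta)$. Put $\zeta=\Pi\pi_L\bar w$, which lies in $\Sigma_f\cap\B_l$ by \eqref{eq:proj}. Since $\pi_0\bar w=\tilde\xi_t$ and $\Pi$ fixes $\pi_Lz$,
\begin{equation}\label{eq:mismatch}
\begin{aligned}
\xi_t-\pi_0z&=(\xi_t-\tilde\xi_t)+\pi_0(\bar w-z)=O(\eta),\\
\zeta-\pi_Lz&=\Pi\pi_L(\bar w-z)=O(\eta).
\end{aligned}
\end{equation}

\emph{Step 2: shift and correct.} Extend the trajectory $z$ to time $L$ with the input $K\zeta$, and define $z^+\in\B$ by $z^+_k=z_{k+1}$. Let $\zeta^+=(\tilde A+\tilde BK)\zeta\in\Sigma_f\cap\B_l$. The windows $\xi_t$ and $\pi_0z$ both receive the input $u_t=\bar u_0$, while $\zeta$ and $\pi_Lz$ both receive $K\zeta$. So \eqref{eq:ext} and \eqref{eq:mismatch} give
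\[
\begin{aligned}
\xi_{t+1}-\pi_0z^+&=\tilde A(\xi_t-\pi_0z)=O(\eta),\\
\zeta^+-\pi_Lz^+&=\tilde A(\zeta-\pi_Lz)=O(\eta).
\end{aligned}
\]
Both differences lie in $\B_l$, so we can cancel them by setting
\[
v=z^++S\big(\xi_{t+1}-\pi_0z^+,\ \zeta^+-\pi_Lz^+\big)\in\B .
\]
By \eqref{eq:steer}, $\pi_0v=\xi_{t+1}$ and $\pi_Lv=\zeta^+$. Moreover, $v-z^+=O(\eta)$, so $v_{k-1}=\bar w_k+O(\eta)$ for $k\in\mathbb I_{[0,L-1]}$. As these samples are bounded and $f$ is quadratic, $f(v_{k-1})=f(\bar w_k)+O(\eta)$.

\emph{Step 3: compare costs.} The newest samples of $\pi_0v$ and $\pi_Lv$ are
\[
v_{-1}=(u_t,y_t),\qquad v_{L-1}=\big(K\zeta,(\tilde C+\tilde DK)\zeta\big).
\]
Using \eqref{eq:terminal} and then $\|\zeta\|_P\le\|\pi_L\bar w\|_P$, we obtain
\begin{align}
f(u_t,y_t)+F(v)&=\sum_{k=0}^{L-1}f(v_{k-1})+f(v_{L-1})+\|\zeta^+\|_P^2\nonumber\\
&\le\sum_{k=0}^{L-1}f(\bar w_k)+\|\zeta\|_P^2+O(\eta)\nonumber\\
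&\le J_t+O(\eta).\label{eq:chain}
\end{align}
Since $J_t\le\bar V<b$, we can choose $\eb_0$ so that the right side is at most $b$ for $\eb\le\eb_0$. Then $F(v)\le b$. The samples $v_k$ with $k\le-2$ are samples of $\xi_t$, and \eqref{eq:chain} bounds the others, so $\|v\|^2\le\delta^2+b/\lambda_{\min}(Q,R)$. Lemma~\ref{lem:exact}, applied to $v$ at time $t+1$, now gives feasibility and $J_{t+1}\le F(v)+O(\eta)$. Together with \eqref{eq:chain}, this is \eqref{eq:decrease}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\rho=1-\gamma/(2c_{V,1})\in[\frac12,1)$. Suppose that $\eb\le\eb_0$ and $V_t\le\bar V$. Add $\gamma$ times \eqref{eq:ioss} to \eqref{eq:decrease}. Using $\gamma c_W\le\lambda_{\min}(Q,R)$ and then \eqref{eq:upper}, we get
\[
V_{t+1}\le V_t-\tfrac\gamma2\|\xi_t\|^2+O(\eta)\le\rho V_t+O(\eta).
\]
Choose $c_\beta$ so large that the last term is at most $(1-\rho)c_\beta\eta$ and the offset in \eqref{eq:upper} is at most $c_\beta\eta=\beta(\eb)$. Then
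\begin{equation}\label{eq:contract}
V_{t+1}\le\rho V_t+(1-\rho)\beta(\eb).
\end{equation}
Choose $\eb_{\max}\in(0,\eb_0]$ with $\beta(\eb_{\max})<\bar V$, which gives \eqref{eq:threshold}. For $\eb\le\eb_{\max}$, \eqref{eq:contract} yields $V_{t+1}\le\bar V$. Claims 1) and 2) follow by induction from $V_0\le\bar V$. Iterating \eqref{eq:contract} and applying \eqref{eq:upper} at time $0$ gives
\[
V_t-\beta(\eb)\le\rho^t\big(V_0-\beta(\eb)\big)\le c_{V,1}\rho^t\|\xi_0\|^2 .
\]
With \eqref{eq:lower}, this is \eqref{eq:final}. Writing $m=\gamma\lambda_{\min}(P_W)$ and taking square roots, we obtain
\[
\|\xi_t\|\le\sqrt{c_{V,1}/m}\;\rho^{t/2}\|\xi_0\|+\sqrt{c_\beta/m}\;\eb^{\kappa/2},
\]
as required by Definition~\ref{def:pes}. The claim on the plant state follows from $x_t=\Gamma\xi_t$.

Finally, $(P,K,\Sigma_f)$ entered the constants only through $\|\Pi\|$ in \eqref{eq:mismatch}. The bounds on $\|\Pi\|$ given after \eqref{eq:proj} therefore prove the last assertion. \hfill$\square$

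\begin{thebibliography}{99}
\bibitem{rawlings}
J.~B. Rawlings, D.~Q. Mayne, and M.~M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd~ed. Nob Hill Publishing, 2020.

\bibitem{willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, no.~4, pp.~325--329, 2005.

\bibitem{yangli}
H.~Yang and S.~Li, ``A data-driven predictive controller design based on reduced Hankel matrix,'' in \emph{Proc. Asian Control Conf.}, 2015.

\bibitem{coulson}
J.~Coulson, J.~Lygeros, and F.~D\"orfler, ``Data-enabled predictive control: In the shallows of the DeePC,'' in \emph{Proc. European Control Conf.}, 2019, pp.~307--312.

\bibitem{berberich}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~4, pp.~1702--1717, 2021.

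\bibitem{design}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``On the design of terminal ingredients for data-driven MPC,'' \emph{IFAC-PapersOnLine}, vol.~54, no.~6, pp.~257--263, 2021.

\bibitem{bongard}
J.~Bongard, J.~Berberich, J.~K\"ohler, and F.~Allg\"ower, ``Robust stability analysis of a simple data-driven model predictive control approach,'' \emph{IEEE Trans. Autom. Control}, doi: 10.1109/TAC.2022.3163110; arXiv:2103.00851.

\bibitem{tracking}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Linear tracking MPC for nonlinear systems, Part II: The data-driven case,'' \emph{IEEE Trans. Autom. Control}, 2022, doi: 10.1109/TAC.2022.3166851.

\bibitem{inherent}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Stability in data-driven MPC: An inherent robustness perspective,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022; arXiv:2205.11859.

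\bibitem{tube}
C.~Wang and D.~Angeli, ``Tube-based robust data-driven predictive control for linear time-invariant systems,'' arXiv:2604.15252, 2026.

\bibitem{regulation}
W.~Liu, G.~Wang, and L.~Xie, ``Data-driven output regulation via predictive control,'' arXiv:2611.18020, 2026.

\bibitem{source}
Z.~Yang, N.~Bai, P.~Wang, and L.~Shi, ``A unified framework for robust data-driven model predictive control with terminal ingredients,'' arXiv:2610.04900, 2026.

\bibitem{cai}
C.~Cai and A.~R. Teel, ``Input-output-to-state stability for discrete-time systems,'' \emph{Automatica}, vol.~44, no.~2, pp.~326--336, 2008.

\bibitem{grimm}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Model predictive control: For want of a local control Lyapunov function, all is not lost,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~5, pp.~546--558, 2005.
\end{thebibliography}

\end{document}
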